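# THE COST OF OBSERVATIONS IN OPTIMAL STOPPING AND A CONVERSE TO WALD'S IDENTITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynkin removes the cost of observations from a stopping problem by writing its expectation as $G(x)-\mathbf M_xG(x_\tau)$. For lattice and spread-out random walks in $\mathbb R^d$ with unit cost per step, we find all Borel functions $G$ that serve for every Markov time of finite mean. They are the polynomials of degree at most two supplied by Wald's two identities. Hence no $G$ exists unless some linear function of the step has a finite nonzero mean or a finite positive second moment. On the line this remains true if only times with all moments finite are admitted. The proof rests on a description of all sequences of symmetric statistics of i.i.d. observations that have mean zero at every Markov time of finite mean.

**1.** Let a Markov chain $x_t$ be given. Suppose that stopping at $x$ brings the gain $g(x)$, and that observation up to a Markov time $\tau$ costs $\varphi_\tau$. If the expected cost $G(x)$ of the whole trajectory is finite, then

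$$\mathbf M_x\varphi_\tau=G(x)-\mathbf M_xG(x_\tau).\tag{1}$$

With this formula Dynkin ((¹), § 2) passes to the problem with gain $g+G$ and no cost, to which the rest of his note is devoted. He adds in a footnote that a suitable $G$ can often be found when the total cost is infinite. We determine exactly how far this is true in the basic case of a random walk with $\varphi_\tau=\tau$.

Let $\xi_1,\xi_2,\dots$ be independent vectors in $\mathbb R^d$ with common law $\mu$, and let $x_n=\xi_1+\dots+\xi_n$, $x_0=0$. Markov times refer to $\mathcal F_n=\sigma(\xi_1,\dots,\xi_n)$. For $0<p<\infty$ denote by $\mathcal T_p$ the class of those with $\mathbf M\tau^p<\infty$, and put $\mathcal T_\infty=\bigcap_p\mathcal T_p$. We say that a real Borel function $G$ **absorbs the cost** on $\mathcal T_p$, $1\le p\le\infty$, if

$$\mathbf M|G(x_\tau)|<\infty,\qquad \mathbf M\tau=G(0)-\mathbf MG(x_\tau)\qquad(\tau\in\mathcal T_p).$$

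No condition of sign, growth or continuity is placed on $G$. Every replacement of the gain is covered by this definition. Indeed, if $g$ is bounded and $\mathbf M[g(x_\tau)-\tau]=\mathbf M\tilde g(x_\tau)+\mathrm{const}$ on $\mathcal T_p$, then $\tilde g-g$ absorbs the cost.

**2.** Two such functions are classical (², ³). Let $\ell$ be linear and $\tau\in\mathcal T_1$. Wald's first identity, $\mathbf M\ell(x_\tau)=\mathbf M\ell(\xi_1)\,\mathbf M\tau$, holds if $\ell(\xi_1)$ is integrable. The second, $\mathbf M\ell(x_\tau)^2=\mathbf M\ell(\xi_1)^2\,\mathbf M\tau$, holds if $\ell(\xi_1)$ is centered and square integrable. So the cost can be absorbed under the following condition.

(W) *For some linear function $\ell$, the variable $\ell(\xi_1)$ has a finite nonzero mean or a finite positive second moment.*

Call the walk **regular** if $\mu$ is not carried by a proper linear subspace, and either $\mu(\mathbb Z^d)=1$ or the law of some $x_n$ has a nonzero absolutely continuous part. Two functions are equal **along the walk** if they agree almost surely at $x_n$ for every $n\ge0$.

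**Theorem 1.** *Let the walk be regular. A Borel function $G$ absorbs the cost on $\mathcal T_1$ if and only if, along the walk,*

$$G(0)-G(x)=\ell_0(x)+\sum_{j=1}^r\lambda_j\ell_j(x)^2\qquad(0\le r\le d),$$

*where the $\ell_j$ are linear, $\ell_0(\xi_1)$ is integrable, $\ell_1(\xi_1),\dots,\ell_r(\xi_1)$ are centered and square integrable, and $\mathbf M\ell_0(\xi_1)+\sum\lambda_j\mathbf M\ell_j(\xi_1)^2=1$. In particular, such a $G$ exists if and only if* (W) *holds.*

**Theorem 2.** *If a regular walk on the line does not satisfy* (W)*, then no Borel function absorbs the cost even on $\mathcal T_\infty$.*

Thus the reduction (1) is impossible for the walk on $\mathbb Z$ with $\mu(n)=c|n|^{-3}$, $n\neq0$, whose variance diverges only logarithmically. It is also impossible for every regular walk on the line with $\mathbf M|\xi_1|=\infty$.

The law of $x_\tau$ nevertheless determines $\mathbf M\tau$ for $\tau\in\mathcal T_1$. To see this, divide

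$$\mathbf Me^{i\langle\theta,x_\tau\rangle}-1=(\hat\mu(\theta)-1)\,\mathbf M\sum_{n<\tau}e^{i\langle\theta,x_n\rangle}$$

by $\hat\mu(\theta)-1$ and let $\theta\to0$ through points where $\hat\mu\ne1$. When (W) fails, this functional of the law is not the integral of any function.

**3.** Both theorems come from a statement in which addition plays no part. In §§ 3–6 the $\xi_i$ take values in an arbitrary measurable space. Let $Y_n=f_n(\xi_1,\dots,\xi_n)$, where the $f_n$ are symmetric measurable functions and $f_0=0$. Call $Y$ **fair** on $\mathcal T_p$ if $\mathbf M|Y_\tau|<\infty$ and $\mathbf MY_\tau=0$ for all $\tau\in\mathcal T_p$. Put

$$h_k(a_1,\dots,a_k)=\sum_{I\subseteq\{1,\dots,k\}}(-1)^{k-|I|}f_{|I|}(a_i:i\in I).$$

Inclusion and exclusion gives the expansion (cf. (⁴))

$$Y_n=\sum_{\varnothing\ne I\subseteq\{1,\dots,n\}}h_{|I|}(\xi_i:i\in I).\tag{2}$$

An integrable kernel is **degenerate** if its integral with respect to $\mu$ in any one argument vanishes almost everywhere.

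**Theorem 3.** 1) *If $Y$ is fair on $\mathcal T_p$, $0<p<\infty$, then $h_k=0$ almost everywhere for all $k>2p$. If $Y$ is fair on $\mathcal T_\infty$, this holds for all sufficiently large $k$.*

2) *$Y$ is fair on $\mathcal T_1$ if and only if, almost surely,*

$$Y_n=\sum_{i\le n}h_1(\xi_i)+\sum_{i<j\le n}h_2(\xi_i,\xi_j),$$

*where $h_1$ is integrable and centered, and $h_2$ is square integrable and degenerate.*

We may assume that some set $A$ has $0<\mu(A)<1$, since otherwise a fair sequence vanishes. A sequence that is fair on $\mathcal T_p$, $0<p\le\infty$, has the following properties.

a) If $\sigma\le\tau$ are Markov times and $\tau\in\mathcal T_p$, then $Y_\sigma=\mathbf M(Y_\tau\mid\mathcal F_\sigma)$. In particular $Y$ is a martingale, $\mathbf M|Y_\sigma|\le\mathbf M|Y_\tau|$, and

$$\mathbf M[|Y_n|;\tau>n]\le\mathbf M[|Y_\tau|;\tau>n].\tag{3}$$

b) Every $h_k$ is integrable and degenerate.

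c) If $p<\infty$, there is a constant $C$ such that

$$\mathbf M|Y_\tau|\le C(1+\mathbf M\tau^p)\qquad(\tau\in\mathcal T_\infty).\tag{4}$$

If $p=\infty$, then (4) holds with some finite exponent in place of $p$.

To obtain a), compare $\sigma$ with the Markov time equal to $\tau$ on an event of $\mathcal F_\sigma$ and to $\sigma$ off it. To obtain b), integrate $h_k$ in $a_k$. The terms indexed by $I$ and $I\cup\{k\}$ cancel by the martingale property.

**4.** We prove c). Put $p_j=p$ if $p<\infty$, and $p_j=j$ otherwise. If c) fails, there are $\tau_j\in\mathcal T_\infty$ with

$$\mathbf M|Y_{\tau_j}|\ge j2^j(1+\mathbf M\tau_j^{p_j}).$$

We shall join parts of these times into a single time.

Let $\omega=(1_A(\xi_1),1_A(\xi_2),\dots)$, and order $\{0,1\}^{\mathbb N}$ lexicographically. For a binary sequence $a$, let $\rho(a)$ be the first place at which $\omega$ differs from $a$. Then $\mathbf P\{\rho(a)>n\}\le q^n$, where $q<1$ does not depend on $a$.

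The finite measure $\mathbf M[\tau_j^{p_j};\omega\in\cdot\,]$ has no atoms. Therefore the space of sequences is covered by at most $1+2^j\mathbf M\tau_j^{p_j}$ closed intervals, each of measure at most $2^{-j}$. For one of them, $[a_j,b_j]$, the event $B_j=\{\omega\in[a_j,b_j]\}$ satisfies

$$\mathbf M[\tau_j^{p_j};B_j]\le2^{-j},\qquad \mathbf M[|Y_{\tau_j}|;B_j]\ge j.$$

Let $\sigma_j$ be the smaller of $\tau_j$ and the first $n$ for which no sequence beginning with $\omega_1,\dots,\omega_n$ lies in $[a_j,b_j]$. This is a Markov time. It equals $\tau_j$ on $B_j$, so $\mathbf M|Y_{\sigma_j}|\ge j$. Off $B_j$ it is at most $\max(\rho(a_j),\rho(b_j))$.

By compactness there are sequences $a,b$ and indices $j_1<j_2<\cdots$ such that $a_{j_i}$ agrees with $a$, and $b_{j_i}$ with $b$, in the first $i$ places. The Markov time $\sigma=\sup_i\sigma_{j_i}$ satisfies, for every $r>0$,

$$\sigma^r\le\rho(a)^r+\rho(b)^r+\sum_i\Big(\rho(a_{j_i})^r1_{\{\rho(a_{j_i})>i\}}+\rho(b_{j_i})^r1_{\{\rho(b_{j_i})>i\}}+\tau_{j_i}^r1_{B_{j_i}}\Big).$$

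The terms containing $\rho$ have a finite total mean, because their tails are uniformly geometric. The last term has finite mean, which is at most $2^{-j_i}$ as soon as $p_{j_i}\ge r$. Hence $\sigma\in\mathcal T_p$. By a), $\mathbf M|Y_\sigma|\ge j_i$ for every $i$, which contradicts fairness.

**5. Proof of Theorem 3, part 1.** By c) it suffices to consider a sequence that is fair on $\mathcal T_\infty$ and satisfies (4) with a finite $p$. We show that $h_k=0$ for $k>2p$. Below, $C$ denotes constants independent of $n$ and $\delta$.

Fix a measurable function $u$ with $|u|\le1$ and $\int u\,d\mu=0$. Take independent variables $\theta_i$, uniform on $[-1,1]$ and independent of the $\xi_i$. Put $\eta_i=1$ if $\theta_i<u(\xi_i)$ and $\eta_i=-1$ otherwise, and let $z_n=\eta_1+\dots+\eta_n$. The $\eta_i$ are independent fair signs, and $\mathbf M(\eta_i\mid\xi_i)=u(\xi_i)$.

A Markov time of the sequence $\eta$ with all moments finite becomes, for almost every fixed sequence $\theta$, a member of $\mathcal T_\infty$. By Fubini's theorem, (3) and (4) hold for such times.

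For $0<\delta\le1$ let $\tau_\delta=\min\{m\ge1:z_m\le\delta m/2\}$. We have

$$\mathbf P\{\tau_\delta>n\}\le\mathbf P\{z_n>\delta n/2\}\le e^{-\delta^2n/8}.$$

Thus $\tau_\delta$ has all moments, and $\mathbf M\tau_\delta^p\le C\delta^{-2p}$.

If $z_n\ge\delta n$, then at least $\delta n/2$ of the $n$ cyclic shifts of $(\eta_1,\dots,\eta_n)$ have $\tau_\delta>n$. This is a form of the cycle lemma (⁵). To prove it, continue the numbers $\eta_i-\delta/2$, $i\le n$, periodically. Denote their partial sums by $T_j$, and put $m_j=\min_{i\ge j}T_i$. The difference $m_{j+1}-m_j$ lies in $[0,1]$, and it is positive only if $T_i>T_j$ for all $i>j$. Over one period these differences add up to $T_n\ge\delta n/2$, which proves the claim.

Cyclic shifts of the pairs $(\xi_i,\eta_i)$, $i\le n$, preserve their joint law and leave $Y_n$ and $z_n$ unchanged. Averaging over the shifts and using (3), we get

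$$\mathbf M[|Y_n|;z_n\ge\delta n]\le\frac2\delta\mathbf M[|Y_n|;\tau_\delta>n]\le\frac2\delta\mathbf M[|Y_{\tau_\delta}|;\tau_\delta>n].$$

The same argument applies to $-\eta$. Together with (4), this gives

$$\mathbf M[|Y_n|;|z_n|\ge\delta n]\le C\delta^{-2p-1},\qquad \lim_{n\to\infty}\mathbf M[|Y_n|;|z_n|\ge\delta n]=0.\tag{5}$$

Let $K_{n,k}$ be the average of $\prod_{i\in I}\eta_i$ over all $k$-element subsets $I$ of $\{1,\dots,n\}$. Then $K_{n,0}=1$, $K_{n,1}=z_n/n$, and

$$z_nK_{n,k}=(n-k)K_{n,k+1}+kK_{n,k-1}.$$

Induction on $k$ has two consequences. First, for $n\ge2k$,

$$|K_{n,k}|\le C_k\big(|z_n/n|^k+n^{-k/2}\big).\tag{6}$$

Second, $n^{k/2}K_{n,k}$ is a polynomial in $z_n/\sqrt n$ whose coefficients tend to those of the monic Hermite polynomial $H_k$.

By (2) and b), the number

$$\alpha_k=\int h_k(a_1,\dots,a_k)\,u(a_1)\cdots u(a_k)\,d\mu^{\otimes k}$$

equals $\mathbf M[Y_n\prod_{i\in I}\eta_i]$ for every $k$-element $I\subseteq\{1,\dots,n\}$. Hence $\alpha_k=\mathbf M[Y_nK_{n,k}]$ for all $n\ge k$, and (6) gives

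$$|\alpha_k|\le C_k\Big(n^{-k/2}\mathbf M|Y_n|+\int_0^1k\delta^{k-1}\mathbf M[|Y_n|;|z_n|\ge\delta n]\,d\delta\Big).$$

Let $k>2p+1$ and $n\to\infty$. The first term tends to zero by (4). The second tends to zero by (5) and dominated convergence. So $\alpha_k=0$.

The expansion in products of signs is therefore of bounded degree:

$$\mathbf M(Y_n\mid\eta_1,\dots,\eta_n)=\sum_{1\le k\le2p+1}\alpha_k\binom nkK_{n,k}.$$

Let $k$ be the largest index with $\alpha_k\ne0$, if there is one. After division by $n^{k/2}$, the right side converges in law to $\alpha_kH_k(\zeta)/k!$, where $\zeta$ is standard normal. By Fatou's lemma, $\liminf n^{-k/2}\mathbf M|Y_n|>0$. Comparison with (4) yields $k\le2p$.

Thus, for $k>2p$, the symmetric kernel $h_k$ is orthogonal to $u^{\otimes k}$ for every bounded centered $u$. By polarization it is orthogonal to $u_1\otimes\dots\otimes u_k$ for all bounded centered $u_i$. By b) the centering can be dropped. Hence $h_k=0$ almost everywhere.

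**6. Proof of Theorem 3, part 2.** Let $Y$ be fair on $\mathcal T_1$. In view of part 1 and b), it remains to show that $h_2$ is square integrable. By (4), $\mathbf M|Y_n|\le C(1+n)$.

Take a finite measurable partition of the space of values, and let $\bar h_1,\bar h_2$ be the averages of $h_1,h_2$ over its cells and their products. Write $\bar h_2=\sum\lambda_j\psi_j\otimes\psi_j$, where the $\psi_j$ are orthonormal and centered. Let $\bar Y_n$ be the conditional expectation of $Y_n$ given the cells that contain $\xi_1,\dots,\xi_n$. Then

$$\bar Y_n=\sum_i\bar h_1(\xi_i)+\frac12\sum_j\lambda_j\Big[\Big(\sum_i\psi_j(\xi_i)\Big)^2-\sum_i\psi_j(\xi_i)^2\Big].$$

Hence $\bar Y_n/n$ converges in law to $Z=\frac12\sum\lambda_j(\zeta_j^2-1)$, where the $\zeta_j$ are independent standard normal variables. Fatou's lemma gives $\mathbf M|Z|\le C$.

Direct calculation gives $\mathbf MZ^2=\|\bar h_2\|_2^2/2$ and $\mathbf MZ^4\le15(\mathbf MZ^2)^2$. By Hölder's inequality,

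$$\|\bar h_2\|_2\le\sqrt{30}\,\mathbf M|Z|\le\sqrt{30}\,C.$$

Along a suitable sequence of partitions, $\bar h_2\to h_2$ in $L^1$. So $h_2\in L^2$.

Conversely, let $Y$ have the stated form and let $\tau\in\mathcal T_1$. Wald's first identity disposes of the sum containing $h_1$. Denote the other sum by $U_n$, and put $R_n=\sum_{i\le n}h_2(\xi_i,\cdot)\in L^2(\mu)$. The martingale increment $U_{n+1}-U_n$ has conditional variance $\|R_n\|^2$.

The mean of the maximum modulus of a square integrable martingale starting at zero is at most an absolute constant times the mean of its conditional square function (⁶). Combining this with the Cauchy–Schwarz inequality and Doob's inequality for $R$, we obtain

$$\mathbf M\sup_{n\le\tau}|U_n|\le C\,\mathbf M\Big[\sqrt\tau\sup_{n\le\tau}\|R_n\|\Big]\le2C\|h_2\|_2\,\mathbf M\tau.$$

Hence $\mathbf MU_\tau=0$, and Theorem 3 is proved.

**7.** We return to walks in $\mathbb R^d$. Put $\Delta_aF(x)=F(x+a)-F(x)$. For any function $F$,

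$$F(x_n)=\sum_{I\subseteq\{1,\dots,n\}}\Big(\prod_{i\in I}\Delta_{\xi_i}\Big)F(0).\tag{7}$$

Call a Borel function $\ell$ **additive** if $\ell(x_n)=\ell(\xi_1)+\dots+\ell(\xi_n)$ almost surely for all $n\ge0$. A regular walk has two further properties.

d) An additive function with $\mathbf M[|\ell(x_n)|;|x_n|\le R]<\infty$ for all $n$ and $R$ is linear along the walk.

e) Let $F(x_n)$ be integrable for all $n$, and let $\Delta_{\xi_1}\cdots\Delta_{\xi_k}F(0)=0$ almost surely for all $k\ge3$. Then $F(x)=F(0)+\ell(x)+\frac12\langle Sx,x\rangle$ along the walk, where $\ell$ is linear and $S$ is a symmetric matrix. Moreover, $\Delta_{\xi_1}\Delta_{\xi_2}F(0)=\langle S\xi_1,\xi_2\rangle$ almost surely.

We prove d). In the lattice case $\ell$ is a homomorphism of the semigroup generated by the atoms of $\mu$. It extends to a subgroup of $\mathbb Z^d$, and is therefore linear.

In the other case, the law of some $x_m$ dominates a positive multiple of Lebesgue measure on an open ball $B$. The law of $x_{nm}$ then dominates a measure with positive continuous density on $nB$. So $\ell$ is locally integrable on each $nB$, and $\ell(y+z)=\ell(y)+\ell(z)$ for almost all $(y,z)\in B\times B$. Apply $\nabla_y-\nabla_z$ in the sense of distributions. It follows that $\nabla\ell$ is constant on $B$.

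After subtracting a linear function, we may assume that $\ell=\beta$ almost everywhere on $B$, and hence $\ell=n\beta$ almost everywhere on $nB$. For $\mu$-almost every $a$ and all $n$, additivity gives $\ell=\ell(a)+n\beta$ almost everywhere on $a+nB$. For large $n$ the balls $nB$ and $a+nB$ overlap. Thus $\ell(a)=0$, and d) follows.

We prove e). By (7) applied to $\Delta_bF$ and Fubini's theorem, the function $x\mapsto\Delta_x\Delta_bF(0)$ is additive and integrable at every $x_n$ for $\mu$-almost every $b$. By d), $\Delta_a\Delta_bF(0)=\langle s(b),a\rangle$ almost everywhere, for some vector function $s$.

The left side is symmetric in $a$ and $b$. So $\langle s(\cdot),a\rangle$ is almost everywhere linear for $\mu$-almost every $a$. These $a$ span $\mathbb R^d$, whence $s(b)=Sb$ with $S$ symmetric. Now (7) shows that $F(x)-F(0)-\frac12\langle Sx,x\rangle$ is additive, and d) completes the proof.

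**Proof of Theorem 1.** Sufficiency follows from Wald's identities. Let $G$ absorb the cost on $\mathcal T_1$, and put $V=G(0)-G$. The sequence $Y_n=V(x_n)-n$ is symmetric and fair on $\mathcal T_1$. Its kernels are

$$h_1=V-1,\qquad h_k(a_1,\dots,a_k)=\Delta_{a_1}\cdots\Delta_{a_k}V(0)\quad(k\ge2).$$

By Theorem 3 and e), $V(x)=\ell_0(x)+\frac12\langle Sx,x\rangle$ along the walk, and the kernel $\langle Sa,b\rangle$ is square integrable and degenerate. Fixing $d$ suitable linearly independent values of $b$, we see that $S\xi_1$ is centered and square integrable.

Diagonalize $S$. The coordinates $\ell_1,\dots,\ell_r$ belonging to its nonzero eigenvalues are then centered and square integrable at $\xi_1$. Since $V(\xi_1)$ is integrable with mean $1$, the remaining conditions follow.

**Proof of Theorem 2.** Suppose that $G$ absorbs the cost on $\mathcal T_\infty$, and define $V$ as above. By Theorem 3 there is a largest $k$ for which $\Delta_{\xi_1}\cdots\Delta_{\xi_k}V(0)$ is not almost surely zero. Here $k\ge1$, because $\mathbf MV(\xi_1)=1$.

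If $k=1$, then $V$ is additive. It is linear by d), so $\xi_1$ has a finite nonzero mean.

If $k\ge2$, Fubini's theorem provides $b_1,\dots,b_{k-2}$ such that $F=\Delta_{b_1}\cdots\Delta_{b_{k-2}}V$ satisfies the hypotheses of e) and its second difference is not almost surely zero. Then $F$ is a polynomial of degree exactly two along the walk. Since $F(\xi_1)$ is integrable, $0<\mathbf M\xi_1^2<\infty$.

In both cases (W) holds.

**8.** We give some examples that mark the limits of these results.

*The bound $2p$ in Theorem 3 is attained.* For fair signs put $Y_n=\binom nkK_{n,k}$, with $Y_n=0$ for $n<k$. By (6), $|Y_n|\le C(|z_n|^k+n^{k/2})$. The Burkholder–Davis–Gundy inequality $\mathbf M\sup_{n\le\tau}|z_n|^k\le C\,\mathbf M\tau^{k/2}$ (⁶) shows that $Y$ is fair on $\mathcal T_{k/2}$.

*Theorem 2 is false in the plane.* Let the step be $(\eta+\gamma',\eta+\gamma'')$, where the three variables are independent, $\eta$ is a fair sign, and $\gamma',\gamma''$ are symmetric integer variables with tails of order $t^{-3/2}$. Every nonzero linear function of the step has mean zero and infinite variance. By Theorem 1 the cost cannot be absorbed on $\mathcal T_1$.

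However, $x'_nx''_n-n$ is a martingale whose $n$-th increment has $L^{5/4}$-norm at most $Cn$. For $\tau\in\mathcal T_\infty$ we have $\sum n\,\mathbf P\{\tau\ge n\}^{1/5}<\infty$. By Hölder's inequality the stopped martingale is dominated by an integrable variable. So $G=-x'x''$ absorbs the cost on $\mathcal T_\infty$.

*Regularity cannot be omitted.* Let $\xi_1=\pi^k$ with probability $2^{-k}$, $k\ge1$. The mean is infinite. But $x_n$ is a polynomial in $\pi$ whose integer coefficients add up to $n$, so the time can be read off from the position.

For an arbitrary walk in $\mathbb R^d$, the cost can be absorbed on $\mathcal T_1$ if and only if (W) holds with "additive" in place of "linear". Sufficiency is again given by Wald's identities. For necessity, apply Theorem 3 to $V(x_n)-n$. If $h_2=0$, then $V$ is additive with mean $1$. Otherwise the Hilbert–Schmidt kernel $h_2$ has an eigenfunction $\psi$ with eigenvalue $\lambda\ne0$. The function

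$$\ell(x)=\lambda^{-1}\int\Delta_x\Delta_bV(0)\,\psi(b)\,\mu(db),$$

taken to be zero where the integral does not exist, is additive and equals $\psi$ almost everywhere with respect to $\mu$.

*For other chains, bounded steps do not suffice.* To each vertex $k$ of the ray $0,1,2,\dots$ attach a path with $3^k$ edges, and denote by $k'$ its vertex next to $k$. Consider the simple random walk from $0$ on this subgraph of $\mathbb Z^2$.

If (1) holds for bounded times, then $G(x)-\mathbf M_xG(x_1)=1$ at every vertex. Hence $G(k')-G(k)$ is the mean time of passage from $k'$ to $k$, which is $2\cdot3^k-1$. The first time $\tau$ at which the walk leaves the ray has a geometric tail, and $\mathbf P\{x_\tau=k',\,x_{\tau+1}=k\}\ge3^{-k-1}/2$. Therefore $\mathbf M|G(x_\tau)-G(x_{\tau+1})|=\infty$. So no $G$ serves for both $\tau$ and $\tau+1$.

**9.** Let now $x_t$, $t\ge0$, be a Lévy process in $\mathbb R^d$ whose values at integer times form a regular walk. A Borel function satisfying (1) with $\varphi_\tau=\tau$ for all Markov times of finite mean exists if and only if $x_1$ satisfies (W). Necessity follows from Theorem 1, since the Markov times of the walk are Markov times of the process. Sufficiency follows from the two identities of § 2, which hold for Lévy processes under the same moment conditions (⁷). In particular, the cost of observations cannot be absorbed for any isotropic stable process of index less than $2$.

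**10.** The use of Wald's identity to remove a linear cost from a stopping problem is standard; see the discussion in (⁸). Earlier refinements and converses of the identity start from a given statistic and ask which steps and Markov times are admissible. For sums this was done by Gut and Janson (⁹) and by Klass (¹⁰), and for general martingales by Klass and de la Peña (¹¹). For $U$-statistics of a fixed order, sufficient conditions were given by Chow, de la Peña and Teicher (¹²) and by de la Peña and Lai (¹³). The sufficiency half of Theorem 3, part 2, belongs to this line of work and is not claimed as new. The limit laws used in §§ 5 and 6 are simple cases of those in (¹⁴). That the law of $x_\tau$ determines $\mathbf M\tau$ is also noted, for transient walks on countable groups, in (¹⁵).

Here the statistic itself is the unknown, and its expansion (2) may a priori contain kernels of every order. We know of no earlier result that excludes them, or that lists all the functions in (1). The closest results of that kind are the Liouville theorems for Lévy operators. These require positivity, or a combination of growth and regularity conditions, and they fail for general signed functions (¹⁶). In Theorems 1–3 the place of such conditions is taken by the Markov times $\tau_\delta$.

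If only bounded times are admitted, (1) reduces to the equation $G(x)-\mathbf M_xG(x_1)=1$. We do not determine for which heavy-tailed walks this equation alone has a solution.

## CITED LITERATURE

¹ E. B. Dynkin, *Dokl. Akad. Nauk SSSR*, **150**, 238 (1963).

² A. Wald, *Sequential Analysis*, New York, 1947.

³ Y. S. Chow, H. Robbins, H. Teicher, *Ann. Math. Statist.*, **36**, 789 (1965).

⁴ W. Hoeffding, *Ann. Math. Statist.*, **19**, 293 (1948).

⁵ A. Dvoretzky, T. Motzkin, *Duke Math. J.*, **14**, 305 (1947).

⁶ D. L. Burkholder, *Ann. Probab.*, **1**, 19 (1973).

⁷ W. J. Hall, *J. Appl. Probab.*, **7**, 59 (1970).

⁸ S. Christensen, T. Sohr, *General Optimal Stopping with Linear Costs*, arXiv:2001.09470.

⁹ A. Gut, S. Janson, *Ann. Probab.*, **14**, 1296 (1986).

¹⁰ M. J. Klass, *Ann. Probab.*, **16**, 840 (1988).

¹¹ M. J. Klass, V. H. de la Peña, *Beyond Wald's Equation and the Optional Sampling Theorem*, arXiv:2601.17175.

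¹² Y. S. Chow, V. H. de la Peña, H. Teicher, *Ann. Probab.*, **21**, 1151 (1993).

¹³ V. H. de la Peña, T. L. Lai, *Proc. Amer. Math. Soc.*, **125**, 917 (1997).

¹⁴ H. Rubin, R. A. Vitale, *Ann. Statist.*, **8**, 165 (1980); E. B. Dynkin, A. Mandelbaum, *Ann. Statist.*, **11**, 739 (1983).

¹⁵ Y. Zhang, *Stopping Rules and the Poisson Boundary of Random Walks on Countable Groups*, arXiv:2610.39345.

¹⁶ T. Grzywny, M. Kwaśnicki, *Liouville's Theorems for Lévy Operators*, arXiv:2301.08540.
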